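# A Short Proof of Tractable Inference in Treewidth-Bounded Bayesian Networks with $r$-Symmetric Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

Rosenkrantz, Marathe, Ravi and Vullikanti (2014) showed that exact inference in a Bayesian network takes polynomial time if the unmoralized graph has treewidth at most $k$ and every conditional probability table is given as an $r$-symmetric function, where $k$ and $r$ are fixed. We give a short proof. Each edge is labelled with a monomial, each table becomes a linear substitution, and variable elimination then runs directly on the unmoralized graph. One argument covers all fixed $r$ and yields the probability of an observation, conditional probabilities and a most probable explanation. For $n$ Boolean variables and $r=1$, it finds the probability of an observation in $O(n^{2k+2})$ unit-cost operations, compared with the original bound of $O(n^{2k+3})$.

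## 1 INTRODUCTION

A Bayesian network (BN) describes a joint distribution by a directed acyclic graph with a conditional probability table (CPT) at each node. The classical inference algorithms (Lauritzen and Spiegelhalter, 1988; Dechter, 1999) treat a CPT as one factor involving a node and all of its parents. Their cost is therefore exponential in the treewidth of the *moralized* graph, in which the parents of each node are joined into a clique. That treewidth can be large even when the BN is a tree.

Rosenkrantz et al. (2014) proved that bounded treewidth of the *unmoralized* graph is enough, provided each CPT depends only on a fixed number of counts of parents. Their proof is a dynamic program on a binary tree decomposition. At each tree node it maintains two sets of partial counts, called signatures, and two tables of probabilities. It has separate rules for leaves, for nodes with one or two children, and for passing from one table to the other.

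**Our Contributions:** We derive their theorem from one observation. Suppose that the CPT of $v$ depends only on the number $s$ of parents with value 1, and let $z_v$ be an indeterminate. Then

$$z_v^{\,s}=\prod_{u \text{ a parent of } v} z_v^{\,x_u}.$$

The right side has one factor per edge. The CPT is recovered by replacing $z_v^s$ with the table entry for $s$. This replacement is linear and concerns $v$ alone, so it can be carried out when $v$ is summed out. Nothing then joins the parents to one another.

The resulting algorithm has one rule and one invariant. Polynomial multiplication does all the counting, so the proof needs no sets of attainable signatures, no binary decomposition and no case analysis. It also uses no subtraction, and so applies to maxima as well as sums. We thus obtain Theorem 3.5 and the time bound in Lemma 3.4 of Rosenkrantz et al. (2014), together with the extensions to $r\ge 2$ and to the other inference problems that their paper defers to a longer version. We do not revisit their hardness results.

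Section 2 fixes notation and credits earlier work. Section 3 contains the whole proof. Section 4 gives two supplements that the proof does not need, and Section 5 concludes.

## 2 DEFINITIONS AND PREVIOUS WORK

### 2.1 BAYESIAN NETWORKS

Let $G(V,E)$ be a BN with $n$ nodes, where node $v$ carries a Boolean variable $x_v$. A **configuration** is a vector $x\in\{0,1\}^V$. Its probability is the product, over all $v$, of the probability that the CPT of $v$ gives to $x_v$ under the values of the parents. An **observation** $c_O$ assigns values to a set $O\subseteq V$, and its **extensions** are the configurations that agree with it.

**Definition 2.1** *Each of the following problems takes a BN and an observation $c_O$.*

1. PROB *asks for $\Pr\{c_O\}$, the total probability of the extensions of $c_O$.*
2. INF *asks for $\Pr\{x_v=1\mid c_O\}$ for a given node $v$, assuming $\Pr\{c_O\}>0$.*
3. MPE *asks for an extension of $c_O$ of largest probability.*

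### 2.2 TREE DECOMPOSITIONS

**Definition 2.2** *A **tree decomposition** of $G$ is a tree $T$ with a **bag** $X_i\subseteq V$ at each tree node $i$, subject to two conditions.*

1. *The two ends of each edge of $G$ lie together in some bag.*
2. *For each $v\in V$, the bags containing $v$ form a nonempty connected subtree.*

*The **treewidth** of $G$ is at most $k$ if some tree decomposition has all bags of size at most $k+1$.*

Like Rosenkrantz et al. (2014), we fix $k\ge1$ and take such a decomposition, with $O(n)$ bags, as part of the input. If none is supplied, one can be found in linear time for fixed $k$ (Bodlaender, 1996).

### 2.3 CONCISE CPTs

**Definition 2.3** *The CPT of $v$ is **$r$-symmetric** if the parents of $v$ can be split into $r$ classes, some possibly empty, so that the CPT depends on the parents only through the vector $s_v(x)\in\mathbb N^r$ that counts the parents with value 1 in each class.*

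We fix $r\ge1$. The input lists, for each node, the classes and the table indexed by count vectors. Running times count arithmetic operations and comparisons at unit cost unless we say otherwise.

### 2.4 OTHER RELATED WORK

The closest work is Rosenkrantz et al. (2014), and the exponents of our monomials play the part of their signatures. Related dynamic programs were given by Yin and Zhang (2013) for Holant problems with regular symmetric functions, and by de Colnet et al. (2024) for model counting with constraints described by commutative automata.

Zhang and Poole (1996) exploit causal independence by splitting a CPT into one piece per parent and combining the pieces by convolution. Our product of edge monomials is a convolution of this kind. Rish and Dechter (1998) showed that causal independence sometimes lowers the effective width to that of the unmoralized graph.

The shortest other route we know uses the rank-one decompositions of Savicky and Vomlel (2007). One writes each CPT as a sum of products by solving a Vandermonde system, and then invokes a standard inference algorithm. This handles PROB and INF. It does not give MPE, since it introduces sums with signed weights that cannot be interchanged with a maximum. Leaving $z_v$ as an indeterminate removes both the interpolation step and this limitation.

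Our tools are classical. Elimination with sums or maxima is described by Dechter (1999) and Aji and McEliece (2000). Replacing powers of a symbol linearly by the terms of a sequence is the umbral method (Rota, 1964). Wagner (2004) weights subgraphs by their degrees starting from a product over edges with one indeterminate per vertex. Winner and Sheldon (2016) perform variable elimination on generating functions in models with latent counts. Our contribution is to combine these tools into a short proof of the full theorem.

## 3 VARIABLE ELIMINATION FOR TREEWIDTH-BOUNDED BNs WITH $r$-SYMMETRIC CPTs

### 3.1 OVERVIEW

For $a\in\{0,1\}$ and $s\in\mathbb N^r$, let $p_v(a,s)$ be the probability that the CPT of $v$ gives to the value $a$ when the count vector is $s$. Set $p_v(a,s)=0$ instead if $x_v=a$ contradicts $c_O$ or if $s$ cannot occur. Let $\oplus$ denote either addition or maximum on the nonnegative reals. Our goal is to compute

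$$Z=\bigoplus_{x\in\{0,1\}^V}\ \prod_{v\in V}p_v\bigl(x_v,s_v(x)\bigr). \tag{1}$$

For addition, $Z=\Pr\{c_O\}$. For maximum, $Z$ is the largest probability of an extension of $c_O$.

### 3.2 FACTORS AND SUBSTITUTIONS

Give each node $v$ a tuple of indeterminates $z_v=(z_{v,1},\dots,z_{v,r})$, and write $z_v^s=z_{v,1}^{s_1}\cdots z_{v,r}^{s_r}$. We use polynomials with nonnegative coefficients, in which the coefficients of like terms are combined by $\oplus$. The commutative, associative and distributive laws hold for either choice of $\oplus$.

**Definition 3.1** *(a) A **factor** assigns a polynomial to each configuration $x$. Factors are added and multiplied pointwise. A factor is **on** $W\subseteq V$ if it involves only the $x_w$ and $z_w$ with $w\in W$.*

*(b) For an edge $e=(u,v)$, where $u$ is in class $c$ among the parents of $v$, let $m_e=z_{v,c}^{\,x_u}$. This is a factor on $\{u,v\}$.*

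*(c) For a node $v$ and a factor $F$, let $F_{a,s}$ be the coefficient of $z_v^s$ in $F$ when $x_v=a$. Define*

$$L_vF=\bigoplus_{a,s}p_v(a,s)\,F_{a,s}. \tag{2}$$

In words, $L_v$ replaces each power $z_v^s$, including $z_v^0=1$, by $p_v(x_v,s)$, and then takes $\oplus$ over $x_v$. If $F$ is on $W$, then $L_vF$ is on $W\setminus\{v\}$.

**Example:** In Figure 1 of Rosenkrantz et al. (2014), a node $v$ has three independent, unbiased parents, and $x_v=1$ with probability $1/(s+2)$ when $s$ parents equal 1. Take the observation $x_v=1$, and let $\oplus$ be addition. Each parent's operator turns its edge factor into $(1+z_v)/2$. The product of the three results is $(1+3z_v+3z_v^2+z_v^3)/8$. Applying $L_v$ gives $\Pr\{x_v=1\}=(\frac12+\frac33+\frac34+\frac15)/8=49/160$. □

**Lemma 3.2** *Let $M=\prod_{e\in E}m_e$.*

*(a) Applying every $L_v$ once to $M$, in any order, gives $Z$.*

*(b) If $H$ is on a set that does not contain $v$, then $L_v(HF)=H\,L_vF$ for every factor $F$.*

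**Proof:** (a) Grouping edges by their heads gives $M=\prod_v z_v^{s_v(x)}$. The operators act term by term. By induction on $|U|$, applying those of a set $U\subseteq V$ therefore gives

$$\bigoplus_{(x_u)_{u\in U}}\ \prod_{v\in U}p_v\bigl(x_v,s_v(x)\bigr)\prod_{v\notin U}z_v^{s_v(x)}.$$

For $U=V$ this is (1).

(b) Since $H$ involves neither $x_v$ nor $z_v$, we have $(HF)_{a,s}=HF_{a,s}$. Substitute this into (2). ■

### 3.3 THE ALGORITHM

#### 3.3.1 Description and Correctness

Attach a new empty bag anywhere in $T$ and make it the root. As long as some bag is contained in its parent's bag, merge it into the parent. The result is still a tree decomposition, and every nonroot bag now contains a node that its parent lacks. The algorithm is shown in Figure 1.

---

1. Assign each edge of $G$ to one bag containing both its ends. Let $F_i$ be the product of the $m_e$ assigned to bag $i$, or 1 if there are none.
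2. **while** $T$ has a nonroot leaf $i$, with parent $j$, **do**

   (a) **for** each $v\in X_i\setminus X_j$ **do** $F_i\leftarrow L_vF_i$.

   (b) Set $F_j\leftarrow F_jF_i$ and delete $i$ from $T$.
3. Output the factor at the root.

Figure 1: Pseudocode for Computing $Z$

---

**Lemma 3.3** *The algorithm applies each $L_v$ exactly once and outputs $Z$.*

**Proof:** Deleting leaves keeps the remaining bags that contain a given node $v$ connected. Hence, in Step 2, $v\in X_i\setminus X_j$ holds exactly when $X_i$ is the last remaining bag containing $v$. Only the empty root survives, so each $L_v$ is applied exactly once.

We maintain the following invariant: *each remaining $F_i$ is on $X_i$, and their product is the result of applying to $M$ the operators used so far.*

This holds after Step 1. In Step 2(a), no other remaining bag contains $v$. By Lemma 3.2(b), applying $L_v$ to $F_i$ therefore applies it to the whole product. After Step 2(a), $F_i$ is on $X_i\cap X_j$, so Step 2(b) keeps $F_j$ on $X_j$. It also leaves the product unchanged.

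At the end, the root factor is the whole product, which is $Z$ by Lemma 3.2(a). ■

#### 3.3.2 Running Time Analysis

**Lemma 3.4** *For fixed $k$ and $r$, the algorithm takes $O(n^{r(2k+1)+1})$ time. If the CPT entries are rational, it computes $Z$ with a number of bit operations polynomial in the input length.*

**Proof:** Each edge factor is used once, and no $L_v$ raises an exponent. So the exponent of $z_{v,c}$ never exceeds the indegree of $v$, which is less than $n$. A factor on $w\le k+1$ nodes is thus an array of $O(n^{rw})$ coefficients.

Each round of Step 2 applies at least one operator, so there are at most $n$ rounds. Step 2(a) makes at most $k+1$ passes over an array. Step 2(b) multiplies a factor on at most $k+1$ nodes by one on at most $k$ nodes, which takes $O(n^{r(k+1)}\cdot n^{rk})$ time term by term. There are $O(n)$ bags of bounded size, and hence $O(n)$ edges, so preparing $T$ and performing Step 1 take $O(n^{r(k+1)+1})$ time. This proves the first claim.

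For rational entries, let $N$ be the product of their denominators. Run the algorithm with the integers $Np_v(a,s)$ and divide the output by $N^n$. Let $\|F\|$ be the maximum over $x$ of the ordinary sum of the coefficients of $F$. Then $\|m_e\|=1$, $\|HF\|\le\|H\|\,\|F\|$ and $\|L_vF\|\le 2N\|F\|$. Every coefficient computed is therefore an integer between $0$ and $(2N)^n$, and has polynomially many bits. ■

**Theorem 3.5** *Fix $k,r\ge1$. Consider BNs with $n$ Boolean variables whose unmoralized graph has treewidth at most $k$ and whose CPTs are given as $r$-symmetric functions. With no restriction on indegrees,* PROB *and* INF *can be solved in $O(n^{r(2k+1)+1})$ time, and* MPE *in $O(n^{r(2k+1)+2})$ time. For rational CPTs, all three problems can be solved with polynomially many bit operations.*

**Proof:** By Lemmas 3.3 and 3.4, one run with addition solves PROB. INF is immediate if $v\in O$. Otherwise two runs give $\Pr\{x_v=1\wedge c_O\}/\Pr\{c_O\}$.

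For MPE, let $\oplus$ be maximum and take the unobserved nodes in turn. Compute $Z$ for each of the two values of the current node, and add to the observation a value for which $Z$ is largest. This preserves the largest probability of an extension. After at most $2n$ runs, the observation has become a most probable extension of $c_O$. ■

## 4 TWO SUPPLEMENTS

Rosenkrantz et al. (2014) remark that their results extend to finite domains, and part (a) below proves this for domains of fixed size. Part (b) recovers the rank-one route of Savicky and Vomlel (2007) as a faster way to store our polynomials when $\oplus$ is addition.

**Proposition 4.1** *(a) Fix $d\ge2$. Suppose that the variables take values in $\{0,\dots,d-1\}$, and that each CPT is given as a function of how many parents in each of $r$ classes take each value. Then Theorem 3.5 holds with $r(d-1)$ in place of $r$ in the exponents.*

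*(b) Under the hypotheses of Theorem 3.5,* PROB *and* INF *can be solved with $O(n^{r(k+1)+1})$ unit-cost operations. For $r=1$ this is $O(n^{k+2})$.*

**Proof:** (a) The counts of the nonzero values in a class determine the count of the value 0. Let $s_v(x)$ list these $r(d-1)$ counts, and use an indeterminate $z_{v,c,b}$ for each class $c$ and each value $b\neq0$. For a parent $u$ in class $c$, let $m_{(u,v)}$ be $z_{v,c,x_u}$ if $x_u\ne0$, and 1 otherwise. Again $M=\prod_v z_v^{s_v(x)}$. The proofs in Section 3 now apply with $d$ values in place of two.

(b) Let $P=\{1,\dots,n\}^r$ and $S=\{0,\dots,n-1\}^r$. The matrix $(t^s)_{s\in S,\,t\in P}$ is the $r$-fold Kronecker power of an invertible Vandermonde matrix, so its inverse can be computed in $O(n^3+n^{2r})$ operations. In $O(n^{2r+1})$ further operations we find, for all $v$ and $a$, real weights satisfying

$$\sum_{t\in P}\lambda_v(a,t)\,t^s=p_v(a,s)\qquad\text{for all } s\in S.$$

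All exponents in the algorithm are less than $n$, so (2) becomes

$$L_vF=\sum_{a}\sum_{t\in P}\lambda_v(a,t)\,F\big|_{x_v=a,\;z_v=t}.$$

We may therefore store a factor on $W$ by its values at the points where $z_w\in P$ for all $w\in W$. Products are then pointwise, and each of the $O(n)$ products and operator applications costs $O(n^{r(k+1)})$. Since $k\ge1$, the stated bound also covers the computation of the weights. ■

## 5 CONCLUSIONS

An $r$-symmetric CPT is a product of edge monomials followed by a linear substitution at one node. Once CPTs are written this way, the theorem of Rosenkrantz et al. (2014) follows from the distributive law. For fixed $k$ and $r$, interpolation lowers the exponent for PROB and INF, but it relies on subtraction. We leave open whether MPE admits a comparable improvement.
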